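# Reconstructing Strings from Few Random Traces: Periodicity and the Rate of Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A binary string $t$ of length at most $n$ is sent $m$ times over a channel that inserts and deletes bits at rate $q$ and flips them at a rate $p$ bounded away from $1/2$. Kannan and McGregor showed that few traces suffice for almost all $t$ when $q=O(1/\log^2 n)$, and for $t$ without long runs or long alternating sequences when $p=0$ and $q\le n^{-1/2-\epsilon}$. We give a criterion that applies to every string. Let $L_k$ be the length of the longest substring of period $k$, and put $R=\max_k L_k^{1/\lceil k/2\rceil}$ and $\rho=\max_k L_kq^{\lceil k/2\rceil}$. If $qR\le1/\mathrm{polylog}\,n$, a polynomial-time algorithm recovers $t$ with error probability $1/n$ from $O(\log n/\log(1/\nu))$ traces, where $\nu=p+\rho+1/n$. This is optimal up to a constant factor among algorithms that succeed on $t$ and on its neighbors. If $qR$ exceeds a constant, such algorithms need $\Omega(qR\log n)$ traces. In particular, constantly many traces suffice when $p$ and $qR$ are polynomially small. For random strings, fixed $0<p<1/2$ and $q\le c(p)/\log n$, we also find the sharp threshold for $m$. It equals the threshold for bit flips alone.

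## I. INTRODUCTION

Let $t$ be an unknown binary string of length at most $n$. We see $m$ independent copies of $t$, called traces, in which bits have been inserted and deleted at rate $q$ and flipped at rate $p$. How large can $q$ be if a constant or logarithmic number of traces is to determine $t$? Which features of $t$ decide this?

Batu et al. [1] studied the problem for deletions alone. Kannan and McGregor extended their work as follows.

*Theorem 1.1 ([9]):* With high probability, one can reconstruct

1) almost every $t$ from $O(\log n)$ traces, if $p<1/2$ is constant and $q=O(1/\log^2n)$;
2) every $t$ whose runs are shorter than $n^\epsilon$ from $O(1)$ traces, if $p=0$ and $q=O(n^{-1/2-\epsilon})$. The lengths of alternating sequences longer than $\sqrt n$ are only estimated.

Viswanathan and Swaminathan [15] raised the rate in the first part to $O(1/\log n)$. For deletions alone, Chen et al. [4] reached the rate $n^{-1/3-\epsilon}$. They use $O(\log n)$ traces for strings with no substring of length about $n^{1/3}$ and bounded period, and $O(n^{4/3})$ traces in general.

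Most other work allows many more traces. At constant rates, subpolynomially many suffice for random strings [7], [14]. For arbitrary strings and a constant deletion rate, quasipolynomially many suffice [2], [13] and superpolynomially many are necessary [12]. At deletion rate $n^{-\epsilon}$, polynomially many suffice [13]. A different instance-based notion of difficulty is studied in [10].

Our main result determines the tolerable rate string by string, up to a polylogarithmic factor. With $R$, $\rho$ and $\nu$ as in the abstract, and $p$ bounded away from $1/2$, it has two parts (Theorems 4.1 and 5.1).

- If $qR\le(\log n)^{-350}$, then $\Theta(\log n/\log(1/\nu))$ traces are necessary and sufficient for error probability $1/n$.
- If $qR\ge48$, then $\Omega(qR\log n)$ traces are necessary.

Necessity refers to algorithms that succeed on $t$ and on its *neighbors*, the strings obtained by flipping one bit or removing one substring. We have not tried to reduce the exponent 350.

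For example, fix $K$ and suppose that no substring of period at most $2K-2$ is longer than $n^{1/K}$. Then $R\le n^{1/K}$. So $O(1/\epsilon)$ traces suffice for $q\le n^{-1/K-\epsilon}$ and $p\le n^{-\epsilon}$, and $O(\log n)$ traces suffice at the same $q$ for constant $p$. The case $K=2$ contains the exact reconstruction statement in Theorem 1.1(2). Larger $K$ gives rates beyond $n^{-1/2}$ and $n^{-1/3}$, still with a constant number of traces. The lower bound also shows that the proviso on alternating sequences in Theorem 1.1(2) cannot be dropped.

For random strings we avoid the polylogarithmic loss by a separate argument. For fixed $0<p<1/2$ and $q\le c(p)/\log n$, the threshold for $m$ is $\ln n/I(p)$, where $I(p)=-\ln\big(2\sqrt{p(1-p)}\big)$ (Theorem 3.1). This range of $q$ has the same order as in [15]; the new point is the exact constant. No range of larger order permits $O(\log n)$ traces (Theorem 5.2).

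Several ideas are borrowed. Aligning traces to a known prefix and voting goes back to [1], [8]. The anchors of Section III come from [9]. Long substrings of short period were identified as the obstacle to alignment in [4]. Optimal and true alignments are compared for random strings in [6], and alignments of a string with itself are studied in [3]. Theorem 5.2 adapts an argument of [11]. Our main technical contribution is Lemma 4.5, which analyzes an optimal alignment with no randomness in $t$.

## II. PROBLEM AND DEFINITIONS

The channel is that of [9]. At each *site* $z=1,\dots,|t|$ it first inserts $G_z$ uniform bits, where $\Pr[G_z\ge j]=q^j$. It then deletes $t_z$ with probability $q$, and otherwise outputs $t_z\oplus\phi_z$, where $\Pr[\phi_z=1]=p$. All choices are independent. Throughout, $0<q\le1/4$, $0\le p<1/2$, $2\le|t|\le n$, and $\log$ is to base 2.

An *indel* is an insertion or a deletion. Let $N_z$ count the indels at site $z$. Then $\mathbb EN_z\le3q$ and
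$$\Pr[N_z\ge j]\le 2q^j\le(2q)^j\qquad(j\ge1).\tag{1}$$
We pad $t$ and each trace $r$ on the right with blanks, and set $N_z=\phi_z=0$ for $z>|t|$. We write $t[a,b]=t_a\cdots t_b$, and $J_i$ for the length of the output produced by $t[1,i]$.

*Definition 2.1:* A word $w$ has *period* $k$ if $w_j=w_{j+k}$ whenever both are defined. Let $L_k$ be the greatest length of a substring of $t$ with period $k$, and put
$$R=R(t)=\max_{k\ge1}L_k^{1/\lceil k/2\rceil},\qquad \rho=\max_{k\ge1}L_kq^{\lceil k/2\rceil},\qquad \nu=p+\rho+1/n .$$

Since $L_2\ge2$, we have $R\ge2$ and $\rho\ge2q$. If $qR\le1$, then $\rho\le qR$. The exponent $\lceil k/2\rceil$ arises because deleting half of a period has the same effect as inserting the other half into a string that is one period shorter.

Both of our algorithms work from left to right. Given $t[1,i]$ and one trace $r$, an *aligner* computes an estimate $\hat J$ of $J_i$, and the trace votes for $r_{\hat J+1}$. The most frequent vote becomes the next symbol. We stop at a blank or after $n$ bits.

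The first mistake, if there is one, is made from a correct prefix. So it suffices to sum over $i$ the probability that at least half the votes are wrong when the aligner is given the true $t[1,i]$. For fixed $t$ these votes are independent, and each is wrong with probability at most $p+\delta_i$, where
$$\delta_i=\Pr[\hat J\ne J_i\text{ or }N_{i+1}>0].$$

## III. ALMOST ALL TRANSMITTED STRINGS

In this section $t$ is uniform in $\{0,1\}^n$, $p\in(0,1/2)$ is fixed and known, and $q\le pI/(40\ln n)$, where $I=I(p)$. Call $o_z=J_z-z$ the *offset* at $z$. Put
$$\theta=\tfrac12\big(\tfrac12-p\big),\qquad A=\lceil3\theta^{-2}\ln n\rceil,\qquad h=\lceil\ln\ln n\rceil,\qquad g_0=\lceil\sqrt{\ln n}\,\rceil .$$

*Definition 3.1:* A block $t[z+1,z+A]$ *matches at offset $o$* if $r[z+o+1,z+o+A]$ is a substring of the trace that differs from the block in at most $(1/2-\theta)A$ places. The match is *false* if $o\notin\{o_{z+1},\dots,o_{z+A}\}$.

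The aligner has two stages.

1) If $i<hA$, set $o=0$. Otherwise cut the last $hA$ known bits into $h$ blocks. Let $o$ be the offset of any match of one of them, or $0$ if there is none.
2) Let $g_i$ be the least $g\in[g_0,i)$ such that, for each $1\le d\le2h^2$, the word $t[i-g+1,i]$ has at least $g/4$ pairs of unequal bits at distance $d$. Choose the offset $o'\in[o-h^2,o+h^2]$ at which this word is closest to $r$ in Hamming distance, and return $\hat J=i+o'$. If there is no such $g$, set $g_i=i$ and return $\hat J=i$.

*Lemma 3.1 (Alignment for almost all strings):* For all but a fraction $o(1)$ of strings $t$, we have $\delta_i\le2qg_i+o(1)$, uniformly in $i$ and $t$. Moreover, $\mathbb E_t\,e^{g_i/20}=n^{o(1)}$.

*Proof:* Fix the channel's choices, a block and a false offset. Each bit $t_w$ of the block is compared with a fixed inserted bit or with a noisy copy of some $t_{f(w)}$. The partial map $f$ is increasing and has no fixed point, so it has no cycle. The $A$ comparisons are therefore independent uniform bits. By Hoeffding's inequality they give a match with probability at most $e^{-2\theta^2A}\le n^{-6}$.

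The expected number of block–offset pairs is at most $2n^2$. By Markov's inequality, for almost all $t$ a trace has a false match with probability at most $1/n$. Fix such a $t$.

Since $qA=O(1)$, each of the $h$ blocks independently has, with probability $\Omega(1)$, no indel and at most $(p+\theta)A$ flips. It then matches. The expected number of indels at the last $hA$ sites is $O(h)$. Hence $|o-o_i|\le h^2$ with probability $1-o(1)$.

Except with probability $2qg_i$, the last $g=g_i$ sites have no indel. Condition on this. If $g=i$, then $\hat J=J_i$. Otherwise the distance at offset $o_i$ has mean $pg$. At offset $o_i+d$, with $1\le|d|\le2h^2$, the $g-|d|$ comparisons that fall inside the copy of the word contribute a mean of at least
$$p(g-|d|)+(1-2p)g/4\ \ge\ pg+(1-2p)g/5 .$$
By Hoeffding's inequality, $o_i$ beats all these offsets except with probability $O(h^2)e^{-\Omega(g_0)}=o(1)$. This proves the first claim.

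For random $t$ and fixed $d$, the bits $t_w\oplus t_{w+d}$ are independent and uniform. So for $g\ge g_0$,
$$\Pr[g_i>g]\le2h^2e^{-2(g/4-h^2)^2/g}\le e^{-g/10},$$
which gives the second claim. ■

Chernoff's bound with base $(1-p)/p$ shows that at least half the votes are wrong with probability at most $\exp(-mI+m\delta_i/(2p))$. Take $m=\lceil(1+\epsilon)\ln n/I\rceil$ with $0<\epsilon<1$. Then $mq/p\le1/20$, so for the strings of Lemma 3.1 this bound is at most $n^{-1-\epsilon+o(1)}e^{g_i/20}$. Averaging over $t$ and summing over $i$ gives $o(1)$.

Conversely, the traces can be simulated from $m$ copies of $t$ that suffer only flips. From such copies each bit is independently misjudged with probability at least $\Pr[\mathrm{Bin}(m,p)>m/2]=e^{-mI-o(m)}$. For $m=\lfloor(1-\epsilon)\ln n/I\rfloor$ this is $n^{-1+\epsilon-o(1)}$, so some bit is almost certainly wrong. The two bounds give the following.

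*Theorem 3.1:* Fix $0<p<1/2$ and $0<\epsilon<1$, and let $q\le pI(p)/(40\ln n)$. A uniformly random $t\in\{0,1\}^n$ can be reconstructed in polynomial time, with probability $1-o(1)$, from $\lceil(1+\epsilon)\ln n/I(p)\rceil$ traces. With at most $(1-\epsilon)\ln n/I(p)$ traces, every algorithm succeeds with probability $o(1)$.

## IV. ARBITRARY TRANSMITTED STRINGS

Fix $p_0<1/2$. In this section $p\le p_0$, $n$ is large in terms of $p_0$, and $t$ is any string with $qR\le(\log n)^{-350}$. Put
$$\gamma=\tfrac12-p_0,\qquad\ell=\lceil\log n\rceil,\qquad\Lambda=12\ell^3,\qquad H=\ell^6,\qquad\Delta=3H^3 .$$

*Definition 4.1 (Paths):* A *path* starts at $(0,0)$. From $(a,b)$ it may step diagonally to $(a+1,b+1)$, at cost $1$ if $t_{a+1}\ne r_{b+1}$ and at cost $0$ otherwise. It may also step horizontally to $(a+1,b)$, or vertically to $(a,b+1)$, at cost $\Lambda$. The *true path* $\pi$ records the channel's actions, with deletions horizontal and insertions vertical. After $(|t|,|r|)$ it continues diagonally.

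The aligner finds a cheapest path $\sigma$ among those ending on the line $a=i$, and returns the $\hat J$ for which $\sigma$ ends at $(i,\hat J)$. This uses only $t[1,i]$ and $r$. The diagonal path costs at most $n$, so $\hat J\le2n$. Dynamic programming handles all $i$ in $O(n^2)$ operations per trace.

We shall show that $(i,\hat J)$ usually lies on $\pi$. If it does not, we extract a chain of disagreements between $\sigma$ and $\pi$. We then describe the chain by a short certificate that forces unlikely indels.

*Definition 4.2 (Defects):* An integer $z$ is a *$d$-defect* unless $z$ and $z+d$ both lie in $[1,|t|]$ and $t_z=t_{z+d}$.

*Lemma 4.1 (Flips do not hide defects):* With probability at least $1-n^{-10}$, the following holds for all $|d|\le3n$ and all intervals in $[1,3n]$. If the interval contains $f$ $d$-defects, the sum of $1-2\phi_z$ over these defects is at least $\gamma f-\ell^2$.

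*Proof:* The terms are independent, lie in $[-1,1]$, and have mean at least $2\gamma$. For $f\ge1$, Hoeffding's inequality bounds the failure probability by $\exp(-(\gamma f+\ell^2)^2/(2f))\le\exp(-2\gamma\ell^2)$. There are $O(n^3)$ cases. ■

*Lemma 4.2 (Chains):* Suppose the conclusion of Lemma 4.1 holds and $(i,\hat J)\notin\pi$. Then there are sites $0=z_0\le z_1\le\dots\le z_{S+1}\le3n+1$ and *shifts* $d_0=0,d_1,\dots,d_S$ in $[-3n,3n]$, with $|d_j-d_{j-1}|\le1$ and $z_{S+1}=i+1-d_S$, as follows. Call each $j\in[1,S]$ a *link*, and call it a *jump* if $d_j\ne d_{j-1}$. There are $s\ge1$ jumps, each designated *true* or *spurious*, and:

- (C1) For $0\le j\le S$, the open interval $(z_j,z_{j+1})$ contains no $d_j$-defect.
- (C2) If $j$ is a jump, $j'\ge j$ and $d_{j'}=d_{j-1}$, then $[z_j,z_{j'}]$ contains a $d_{j-1}$-defect.
- (C3) The true jumps correspond to distinct indels, the one for $j$ being at site $z_j$.
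- (C4) The number of spurious jumps minus the number of true jumps is at most $s/(6\ell)$. Also, $S\le15\ell^3s/\gamma$.

*Proof:* Traverse the two paths together, through states $(a,b)\in\pi$ and $(a',b)\in\sigma$. If the next step of $\sigma$ is horizontal, take it. Otherwise, if the next step of $\pi$ is horizontal, take that. Otherwise take the next step of both. Stop when $\sigma$ ends. At that point $a=i'$ for some $i'\ne i$, and $i'\le|t|+\hat J\le3n$.

The *shift* of a state is $a'-a$, and the *site* of a move from it is $a+1$. The *excess* of a move is its cost to $\sigma$ minus its cost to $\pi$. There are four kinds of move.

1) Only $\pi$ takes a non-diagonal step. The shift changes by one, the excess is at least $-\Lambda$, and there is an indel at the site. We call the move true.
2) Only $\sigma$ takes a non-diagonal step. The shift changes by one and the excess is at least $\Lambda-1$. We call the move spurious.
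3) Both step vertically. The excess is $0$.
4) Both step diagonally, at site $z$ and shift $d$. The excess is $1-2\phi_z$ if $z$ is a $d$-defect, and $0$ otherwise.

A *loop* is a portion of the traversal, possibly empty, that starts and ends with the same shift $d$ and takes $a$ from $a_1$ to $a_2$, where $(a_1,a_2]$ contains no $d$-defect. Starting from the initial state, skip the longest loop that begins there, keep the next move, and repeat.

The kept moves are the links. Let $z_j$ be the site of the $j$th and $d_j$ the shift after it, and put $z_{S+1}=i'+1$. Properties (C1) and (C3) are immediate. If (C2) failed, the loop preceding link $j$ could have been extended. Since $d_S=i-i'\ne0$, there is at least one jump.

By maximality of the loops, a link that is not a jump is a move of kind 4 at a defect. Such a move cannot have shift $0$, so the first link is a jump. The links between one jump and the next, or after the last jump, are exactly the $d$-defects of an interval, where $d$ is the current shift. By Lemma 4.1, the links that are not jumps have total excess at least $\gamma(S-s)-\ell^2s$.

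During a loop the two paths read equal substrings of $t$ and the same substring of $r$. We may therefore replace that part of $\pi$ by a translate of the corresponding part of $\sigma$, whose cost is the same as in $\sigma$. Doing so for every skipped loop gives a path $\pi'$ to $(i',\hat J)$, and $\mathrm{cost}(\sigma)-\mathrm{cost}(\pi')$ is the total excess of the links.

Truncate $\pi'$, or extend it by at most $|d_S|\le s$ diagonal steps, so that it ends on the line $a=i$. Optimality of $\sigma$ then shows that the total excess is at most $s$. If $X$ is the difference in (C4), we obtain
$$\Lambda X+\gamma(S-s)\le(\ell^2+2)s\le2\ell^2s .$$
Since $S\ge s$ and $X\ge-s$, both parts of (C4) follow. ■

*Definition 4.3 (Groups, cells and clusters):* Split the links into consecutive *groups* of $H$, the last possibly shorter. Consider a group with links $j_0+1,\dots,j_1$.

- Its *frame* is $(\alpha,\omega,d^*)=(z_{j_0},z_{j_1+1},d_{j_1})$. The sites $z_{j_0},\dots,z_{j_1+1}$, at most $H+2$ in number, are *marked*.
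- A site $z$ is *smooth* if $t[z-2H,z+2H]$ and $t[z+d^*-2H,z+d^*+2H]$ both lie within $t$ and each has a period at most $H$.
- The *cells* partition $[\alpha,\omega]$ into maximal intervals of smooth sites and single non-smooth sites. They depend only on $t$ and the frame.
- Consecutive jumps of the group belong to the same *cluster* if their sites lie in the same cell and differ by at most $3H^2$. A cluster is *interior* if its cell also contains the $3H^2$ sites before its first jump and the $3H^2$ sites after its last.

The shifts $d_{j_0},\dots,d_{j_1}$ differ from one another by at most $H$, and the sites of a cluster differ by at most $\Delta$.

We use the theorem of Fine and Wilf [5]: a word of length at least $k+k'$ with periods $k$ and $k'$ has period $\gcd(k,k')$. It has two standard consequences for words with periods at most $H$. If two of them overlap in $2H$ letters, their union has a period at most $H$. If two of them have equal length and agree in $2H$ consecutive positions, they are equal.

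Thus, for a smooth cell $C=[c_1,c_2]$, both $t[c_1-2H,c_2+2H]$ and its translate by $d^*$ have periods at most $H$. Let $k(C)$ be the least period of $t$ on $C^+=[c_1-H,c_2+H]$. Then $|C|\le L_{k(C)}$.

*Lemma 4.3 (Few choices for each cell):* The cell of a jump belongs to a list of at most $H^5$ cells. The list is determined by $t$, the frame, and the cell of the preceding jump in the group (or the fact that there is none).

*Proof:* Let $j$ be the jump and let $d=d_{j-1}$. Let $y$ be the smaller of $\omega$ and the first $d$-defect at or after $z_j$.

Suppose $j\le j'\le j_1$ and the interval $U=(z_{j'},\min(z_{j'+1},y))$ is nonempty. By (C2), $d_{j'}\ne d$. By (C1) and the choice of $y$, we have $t_z=t_{z+d}=t_{z+d_{j'}}$ for all $z\in U$. Hence $t$ has period $|d-d_{j'}|\le H$ on both $U$ and $U+d$. Since $|d-d^*|\le H$, every site of $U$ farther than $3H$ from both ends is smooth.

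It follows that $[z_j,y]$ contains at most $(H+1)(6H+1)$ non-smooth sites, and so meets at most $13H^2$ cells. Given $y$, there are thus at most $13H^2$ choices for the cell of $j$.

It remains to list the candidates for $y$. Put the preceding jump's cell on the list, and suppose $j$ lies in a different cell. Let $x$ be the right end of the preceding jump's cell, or $x=\alpha$ if there is no preceding jump. Then $x\le z_j$, and by (C1) every $d$-defect in $[x,z_j)$ is marked. So $y$ is either $\omega$ or one of the first $H+3$ $d$-defects at or after $x$. There are at most $2H+1$ values of $d$, and $1+(2H+1)(H+4)\cdot13H^2\le H^5$. ■

*Lemma 4.4 (Interior clusters are large):* An interior cluster lies in a smooth cell $C$ and has at least $k(C)$ jumps.

*Proof:* The cell has more than one site, so it is smooth. Let $d$ and $d'$ be the shifts just before and just after the cluster.

No jump of the group lies at the $3H^2$ sites preceding the cluster. By (C1), all $d$-defects among these sites are marked, so some $2H$ consecutive ones are not $d$-defects. The restrictions of $t$ to $C^+$ and $C^++d$ have periods at most $H$, so they are equal. The same argument on the other side applies to $d'$.

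In particular $C$ contains no $d$-defect, and (C2) gives $d\ne d'$. Therefore $t$ has period $|d-d'|$ on $C^+$. Each jump changes the shift by one, so the number of jumps is at least $|d-d'|\ge k(C)$. ■

*Lemma 4.5 (Alignment for every string):* For each $0\le i\le|t|$, we have $\Pr[(i,\hat J)\notin\pi]\le\sqrt\rho+n^{-10}$.

*Proof:* It suffices to show that a chain as in Lemma 4.2 exists with probability at most $\sqrt\rho$.

*Heavy clusters.* Consider a cluster with $\kappa$ jumps, of which $e$ are true. Call it *heavy* if $2e\ge\kappa$ or $e\ge\ell$, and *light* otherwise. Let $E$ be the total number of true jumps in heavy clusters.

A light cluster has $\kappa-2e\ge\max(1,\kappa-2\ell)\ge\kappa/(3\ell)$. Summing over all clusters and using (C4),
$$\frac s{6\ell}\ \ge\ \sum(\kappa-2e)\ \ge\ \frac s{3\ell}-2E .$$
Hence $s\le12\ell E$, so $E\ge1$ and $S\le\ell^5E$.

A heavy cluster has $e\ge1$ and $\kappa-2e\ge-e$. So there are at most $E$ heavy clusters, and at most $s/(6\ell)+E\le3E$ light ones.

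*Counting certificates.* The *certificate* of the chain lists the frames of the groups and, in order, the cells of the clusters in each group. It labels each heavy cluster by its $e$ and each light cluster by $0$. For given $E$, we count the possibilities as follows.

- There are at most $S/H\le E/\ell$ boundaries between groups. Each is described by a triple $(z_j,z_{j+1},d_j)$, which has at most $n^4$ values. This gives at most $16^E$ choices.
- The shift $d_S$ has at most $2s+1\le25\ell E$ values. Together with the boundaries, it determines all the frames.
- The number of groups, the number of clusters in each, and the labels have $2^{O(E)}$ choices.
- By Lemma 4.3, the cells have at most $(H^5)^{4E}$ choices.

So the certificate belongs to a family of size at most $H^{22E}$ that depends only on $t$, $i$ and $E$.

*The probability of one certificate.* Consider a heavy cluster with cell $C$ and label $e$. If $C$ is smooth and either $2e\ge k(C)$ or $e\ge\ell$, let $Z=C$. Otherwise let $Z$ consist of the sites of $C$ within $2\Delta$ of an end of $C$. By Lemma 4.4, an interior cluster falls under the first case. So in all cases the first jump of the cluster lies in $Z$. We claim that
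$$|Z|\,q^e\le5\Delta\min\{\rho,(qR)^e\}\le5\Delta\sqrt\rho\,(qR)^{e/2}.\tag{2}$$

If $Z=C$ and $2e\ge k=k(C)$, then $e\ge\lceil k/2\rceil$ and $|Z|\le L_k\le R^e$. So $|Z|q^e$ is at most both $\rho$ and $(qR)^e$. In the remaining cases, either $|Z|\le n\le2^e$ or $|Z|\le5\Delta$. Then (2) follows from $(2q)^e\le\min\{\rho,(qR)^e\}$.

The sites of the cluster's $e$ true jumps can be chosen in at most $|Z|(\Delta+1)^e$ ways. Make this choice for every heavy cluster. By (C3), the channel must then produce a prescribed multiset of $E$ indel sites. By (1) and independence, this has probability at most $(2q)^E$. Since $\rho\le1$ and there is at least one heavy cluster, (2) shows that the certificate occurs with probability at most
$$\sqrt\rho\,\big(10\Delta(\Delta+1)\sqrt{qR}\big)^E\le\sqrt\rho\,\big(H^7\sqrt{qR}\big)^E .$$

Finally, $H^{29}\sqrt{qR}\le\ell^{174}(\log n)^{-175}\le1/2$. Summing over all certificates and all $E\ge1$ gives at most $\sqrt\rho$. ■

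If $(i,\hat J)\in\pi$ and $N_{i+1}=0$, then $\hat J=J_i$. So each vote is wrong with probability at most $u=p+2\sqrt\rho+n^{-10}$, and at least half are wrong with probability at most $(4u(1-u))^{m/2}$. Here $u$ is bounded away from $1/2$ and $u\le4\sqrt\nu$. The last bound is therefore at most $\nu^{cm}$ for some $c=c(p_0)>0$. A union bound over $i$ yields our main theorem.

*Theorem 4.1:* For each $p_0<1/2$ there is a constant $C_0$ such that the following holds for large $n$. Let $p\le p_0$, and let $t$ be any string with $2\le|t|\le n$ and $qR(t)\le(\log n)^{-350}$. Given only $n$ and
$$m\ \ge\ C_0\,\frac{\log n}{\log(1/\nu)}$$
traces, the algorithm above outputs $t$ with probability at least $1-1/n$, using $O(mn^2)$ operations. In particular, $O(\log n)$ traces suffice throughout this range, and $O(1/\epsilon)$ traces suffice if $p\le n^{-\epsilon}$ and $qR(t)\le n^{-\epsilon}$ for a fixed $\epsilon\in(0,1]$.

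## V. LOWER BOUNDS

For strings $w$ and $w'$ with trace distributions $P$ and $P'$, put $B(w,w')=\sum_r\sqrt{P(r)P'(r)}$. This affinity is multiplicative over independent observations, and it does not decrease under post-processing. In particular, it does not decrease when we add a common prefix or suffix to both strings. Any test between $w$ and $w'$ from $m$ traces has average error at least $B^{2m}/4$.

*Lemma 5.1 (Periods are hard to count):* Let $u$ be a word of length $k$, let $M\ge2$, and put $a=\lceil k/2\rceil$ and $\beta=\frac12(q/4)^a$. Then
$$B(u^M,u^{M-1})\ge\frac\mu{\mu+2},\qquad\text{where }\mu=\frac{(M-1)\beta}{1-\beta}.$$

*Proof:* Flips can be applied afterwards, so assume $p=0$. Let $P$ be the trace distribution of $u$, and let $v$ consist of the last $k-a$ bits of $u$. Write $\delta_v$ for the point mass at $v$, and $vP$ for the law of $v$ followed by a sample of $P$.

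Deleting the first $a$ bits and making no other error shows that $P\ge q^a(1-q)^{2k}\delta_v\ge2\beta\delta_v$. Inserting $v$ at the start shows that $P\ge(q/2)^{k-a}\,vP\ge2\beta\,vP$, because the geometric distribution is memoryless. Averaging the two inequalities gives
$$P=\beta\,vP+\beta\delta_v+(1-2\beta)Q$$
for some probability distribution $Q$.

A trace of $u^M$ can therefore be generated as follows. Draw independent letters $\mathsf a,\mathsf b,\mathsf c$ with probabilities $\beta,\beta,1-2\beta$, and stop at the $M$th letter that is not $\mathsf a$. Output $v$ for each $\mathsf a$ or $\mathsf b$, and a sample of $Q$ for each $\mathsf c$. It suffices to bound the affinity of the letter sequences with $\mathsf a$ and $\mathsf b$ identified.

In the experiment for $u^M$, let $X$ count the $\mathsf a$'s, and let $Y$ count the $\mathsf b$'s other than the final letter. The likelihood ratio of $M-1$ to $M$ is
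$$\binom{X+Y}{Y-1}\Big/\binom{X+Y}{Y}=\frac Y{X+1}.$$
The variables $X$ and $Y$ are independent, $Y$ is binomial with mean $\mu$, and $\mathbb EX\le\mu+1$. Hölder's inequality gives $\mathbb E\sqrt Y\ge(\mathbb EY)^{3/2}(\mathbb EY^2)^{-1/2}\ge\mu/\sqrt{\mu+1}$. Jensen's inequality gives $\mathbb E(X+1)^{-1/2}\ge(\mu+2)^{-1/2}$. Their product bounds the affinity from below. ■

Suppose $L_k\ge2k$, and apply the lemma inside $t$ with $M=\lfloor L_k/k\rfloor$. Since $M-1\ge L_k/(6a)$, removing one period gives a neighbor $t'$ with
$$B(t,t')\ge\frac\mu{\mu+2},\qquad\mu\ge L_k(q/48)^a.\tag{3}$$

*Theorem 5.1:* Consider any algorithm that uses $m$ traces, is not told $|t|$, and fails with probability at most $\eta$ on $t$ and on each neighbor of $t$.

1) If $qR\le1/48$ and $\eta=1/n$, then $m=\Omega(\log n/\log(1/\nu))$.
2) If $qR\ge48$, then $m\ge(qR/192)\ln(1/(4\eta))$.

*Proof:* For the first part, let $k$ attain the maximum defining $\rho$, so that $\rho\le(qR)^a\le48^{-a}$. If $L_k\ge2k$, then (3) gives $\mu\ge\rho^2$. Otherwise $\rho\le4aq^a\le4q$, and removing one bit gives $B\ge\sqrt{q(1-q)}\ge\rho/4$. Flipping one bit gives $B\ge\sqrt p$. So some neighbor has $B\ge\max(p,\rho)^2/3$.

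If $\max(p,\rho)\ge1/n$, this is at least $\nu^2/27$, and $B^{2m}\le4/n$ gives the claim. Otherwise the claim says only that $m=\Omega(1)$.

For the second part, let $k$ attain the maximum defining $R$. Then $L_k=R^a\ge2k$, and (3) gives $\mu\ge qR/48$. The claim follows from $4\eta\ge(1+2/\mu)^{-2m}\ge\exp(-4m/\mu)$. ■

The second part does not depend on concealing the length. Choose a bit $c\ne t_{|t'|+1}$. The strings $tct'$ and $t'ct$ are distinct and equally long. Their values of $R$ are at most $4R(t)$, and their affinity is at least $B(t,t')^2$. Distinguishing them therefore takes at least half the stated number of traces.

*Theorem 5.2:* Reconstructing a uniformly random $t\in\{0,1\}^n$ with constant probability requires $\Omega(q\log^2n)$ traces.

*Proof:* Let $M=\lfloor\frac14\log n\rfloor$, and cut $t$ into blocks of length $2M$. With high probability at least $n^{1/3}$ blocks equal $0^M10^{M-1}$ or $0^{M-1}10^M$. Reveal which blocks these are, all other bits of $t$, and the block boundaries in every trace.

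What remains is a set of independent two-way tests. By Lemma 5.1, each has affinity at least $(1+2/\mu)^{-2}$ per trace, where $\mu\ge(M-1)q/8$. If $m\le\mu\ln n/32$, each test errs with probability at least $n^{-1/4}/4$. The probability that all succeed is then $o(1)$. ■

## VI. CONCLUSION AND FUTURE WORK

Up to a polylogarithmic factor, $1/R(t)$ is the rate of insertions and deletions below which $O(\log n)$ traces determine $t$ among its neighbors. Below that rate, with the same margin, one algorithm uses the optimal number of traces up to a constant factor on every string.

We have not closed the gap between $qR=(\log n)^{-350}$ and $qR=48$. Theorem 3.1 shows that no such loss occurs for random strings, and it would be good to know the least possible loss in general. It also remains to find the number of traces needed above the critical rate, and the form of the criterion when insertions and deletions occur at different rates.
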